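\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bp}{\boldsymbol{p}}

\title{\Large\bf The Terrell--Sz\'ekely--M\'ori inequality for\\
rejective sampling with unequal probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Sz\'ekely and M\'ori (1985), extending a theorem of Terrell (1983), found the largest correlation between two order statistics of a random sample. Their bound persists under simple random sampling without replacement, and Papadatos (2022) conjectured that unequal selection probabilities cannot raise the correlation.

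We treat this problem for rejective (conditional Poisson) sampling, for all ranks $i<j$, sample sizes $n$ and population sizes $N>n$. For arbitrary positive probabilities we bound the maximal correlation from above and below in terms of their extreme ratios. The bounds are the best possible ones that do not depend on $N$, and all cases of equality are found. The conjecture fails for every $(i,j,n,N)$, but it holds when the probabilities form a log-convex sequence. For a twice differentiable weight function, log-convexity is also necessary if the Sz\'ekely--M\'ori bound on the maximal correlation is to hold on all equally spaced grids. Finally, we prove a sharp analogue of Nevzorov's inequality for records from a distribution on the positive integers. Among distributions with nonincreasing failure rate, equality characterizes the geometric ones.
\end{abstract}

{\footnotesize
\noindent{\it MSC}: Primary 60E15; 62G30; Secondary 62D05; 62E10; 62H20.

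\noindent{\it Key words and phrases}: order statistics; maximal correlation; rejective sampling; log-convexity; discrete records.}

\section{Introduction and main results}

Let $X_{1:n}\le\cdots\le X_{n:n}$ be the ordered values of a sample of size $n$. We write $\rho(X,Y)$ for the Pearson correlation, and
\[
R(X,Y):=\sup_{f,g}\rho(f(X),g(Y))
\]
for the maximal correlation of Gebelein (1941) and R\'enyi (1959), where $f(X)$ and $g(Y)$ have finite positive variances. Throughout, $1\le i<j\le n$ and
\[
d:=j-i,\qquad m:=n+1-j,\qquad
R_0:=\sqrt{\frac{i(n+1-j)}{j(n+1-i)}}=\sqrt{\frac{i}{i+d}\cdot\frac{m}{m+d}}.
\]
Terrell (1983) proved that $\rho(X_{1:2},X_{2:2})\le 1/2$ for two independent observations from a continuous distribution. Sz\'ekely and M\'ori (1985) obtained the corresponding bound for all ranks. L\'opez-Bl\'azquez and Casta\~no-Mart\'inez (2006) carried it over to finite populations, and Papadatos and Xifara (2013) included populations with ties. We refer to the outcome as the TSM inequality.

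\begin{theo}[TSM inequality]\label{th.tsm}
For an i.i.d.\ sample, and for a simple random sample drawn without replacement from a finite population, $R(X_{i:n},X_{j:n})\le R_0$. In the first case $\rho=R_0$ only for rectangular distributions. In the second case $\rho=R_0$ for each population $\{1,\ldots,N\}$ with $N>n$.
\end{theo}

A related theorem of Nevzorov (1992) bounds the correlation of the $i$th and $j$th records from a continuous distribution by $\sqrt{i/j}$. Papadatos and Xifara (2013) traced all of these results to the polynomial regression property (PRP): in a suitable scale, the regression of the $k$th power of either variable on the other is a polynomial of degree at most $k$.

Much less is known when the PRP fails. Papadatos (2022) studied one such model, two draws with replacement from $N$ equally likely values, and obtained the sharp bound $(N^2-1)/(2N^2+1)$; see also L\'opez-Bl\'azquez and Salamanca-Mi\~no (1999). He then asked what happens when the population $\{1,\ldots,N\}$ carries an arbitrary probability vector $\bp$. His paper ends with the conjecture that the uniform vector maximizes the correlation of any two order statistics, with or without replacement. By Theorem \ref{th.tsm}, the without-replacement conjecture says that the correlation never exceeds $R_0$.

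This paper concerns the without-replacement problem. The conjecture does not name a sampling design. We use the one obtained by drawing with replacement and conditioning on the absence of repetitions; successive sampling is discussed in Remark \ref{rem.succ}.

\begin{defi}[Rejective sample; H\'ajek, 1964]
Let $\bp=(p_1,\ldots,p_N)$ be a probability vector with positive entries. For a set $S$ of labels put $p^S=\prod_{k\in S}p_k$. A rejective sample of size $t$ from $D\subseteq\{1,\ldots,N\}$ is a random $t$-subset of $D$ which equals $S$ with probability $p^S/e_t(D)$, where $e_t(D)$ is the sum of $p^S$ over all such subsets.
\end{defi}

This design is also known as conditional Poisson, or maximum entropy, sampling; see Chen {\it et al.}\ (1994). Let $N>n$, let $U_{1:n}<\cdots<U_{n:n}$ be a rejective sample from $\{1,\ldots,N\}$, and set
\[
R(\bp):=R(U_{i:n},U_{j:n}).
\]
If the population values are $x_1\le\cdots\le x_N$, then $X_{t:n}=x_{U_{t:n}}$. Hence $\rho(X_{i:n},X_{j:n})\le R(\bp)$ for every population, with or without ties, for which the correlation is defined. We measure the largest rise and the largest fall of $\bp$ by
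\[
a:=\min_{k\le l}\frac{p_k}{p_l},\qquad b:=\min_{k\le l}\frac{p_l}{p_k}.
\]
Both numbers lie in $[p_{\min}/p_{\max},1]$, and $a=b=1$ only in the uniform case. The first result extends the TSM inequality to every $\bp$.

\begin{theo}\label{th.main}
Consider rejective sampling with $1\le i<j\le n<N$.

(i) For every $\bp$,
\begin{equation}\label{main}
\frac{i}{i+d/b}\cdot\frac{m}{m+d/a}\ \le\ R(\bp)^2\ \le\ \frac{i}{i+ad}\cdot\frac{m}{m+bd}.
\end{equation}
If $\bp$ is not uniform, the upper bound is attained if and only if $N=n+1$ and
\[
\bp\propto(\underbrace{a,\ldots,a}_{i},\underbrace{1,\ldots,1}_{d},\underbrace{b,\ldots,b}_{m}).
\]
Likewise, the lower bound is attained if and only if $N=n+1$ and the three blocks are proportional to $1/b$, $1$, $1/a$. Every pair $(a,b)\in(0,1]^2$ occurs in both of these families.

(ii) If $\theta:=1-(n+1)(p_{\max}-p_{\min})>0$, then $\theta R_0\le R(\bp)\le R_0/\theta$.
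\end{theo}

When $N=n+1$, each $U_{t:n}$ takes two values, so the bounds in (\ref{main}) are also attained by the Pearson correlation. For instance, $n=2$ and $\bp=(1/4,1/2,1/4)$ give $\rho=2/3$. Part (ii) shows that $R(\bp)/R_0\to1$ as $np_{\max}\to0$, uniformly in the ranks, however unequal the probabilities are.

The second result concerns the validity of the original bound $R_0$.

\begin{theo}\label{th.convex}
Consider rejective sampling, and fix $1\le i<j\le n$.

(i) If $N>n$ and $\bp$ is log-convex, that is, $p_k^2\le p_{k-1}p_{k+1}$ for $1<k<N$, then $R(\bp)\le R_0$. Equality holds if and only if $\bp$ is uniform.

(ii) Let $N>n$ and $p_k\propto\exp\{\varepsilon k(k+1)\}$. Then $\rho(U_{i:n},U_{j:n})>R_0$ for all negative $\varepsilon$ close enough to $0$. Thus the uniform vector is never a local maximizer among all probability vectors.

(iii) Let $w$ be positive and twice differentiable on an open interval $I$. Then $\log w$ is convex if and only if $R(\bp)\le R_0$ whenever $N>n$ and $p_k\propto w(y_k)$ for equally spaced points $y_1<\cdots<y_N$ of $I$.
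\end{theo}

Part (i) covers geometric and Zipf probabilities and their mixtures, with no restriction on $p_{\max}/p_{\min}$.

The third result is the counterpart for records. Let $Z,Z_1,Z_2,\ldots$ be i.i.d.\ with support $\{1,2,\ldots\}$ and failure rate $\lambda_k=\Pr(Z=k\mid Z\ge k)$. Let $W_1=Z_1<W_2<\cdots$ be the strict upper record values.

\begin{theo}\label{th.records}
Put $c:=\inf_{k\le l}(1-\lambda_l)/(1-\lambda_k)$. For $1\le i<j$,
\begin{equation}\label{rec}
R(W_i,W_j)^2\le\frac{i}{i+c(j-i)},
\end{equation}
and the bound cannot be lowered for any $c\in(0,1]$. In particular, if the failure rate is nonincreasing then $R(W_i,W_j)\le\sqrt{i/j}$, with equality if and only if $Z$ is geometric.
\end{theo}

The PRP is not available for these problems. Already for $n=2$,
\[
\E(U_{1:2}\mid U_{2:2}=l)=\sum_{k<l}kp_k\Big/\sum_{k<l}p_k
\]
is nonlinear for generic $\bp$ when $N\ge4$. Our substitute is Lemma \ref{lem.repr}. It evaluates the unknown optimal functions on a sample with one more element, and so expresses $R(\bp)^2$ as a product of two averaged probabilities. For uniform $\bp$ these probabilities are the constants $i/(i+d)$ and $m/(m+d)$, which gives $R=R_0$ without any use of polynomials.

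\section{Proof of Theorem \ref{th.main}}

We abbreviate $R=R(\bp)$ and $U_t=U_{t:n}$; the range of $U_t$ is $\{t,\ldots,N-n+t\}$. Write $e_t(k)=e_t(\{1,\ldots,k\})$, with $e_0(k)=1$ and $e_t(k)=0$ for $k<t$. Put $\Delta\phi(k)=\phi(k+1)-\phi(k)$. Two facts follow at once from the product form of the design.
\begin{itemize}
\item[(M)] Given that the $t$th smallest label in a rejective sample from $\{1,\ldots,N\}$ is $k$, the labels below and above it are independent rejective samples from $\{1,\ldots,k-1\}$ and $\{k+1,\ldots,N\}$. In particular, $U_1,\ldots,U_n$ is a Markov chain.
\item[(R)] The reflection $k\mapsto N+1-k$ gives a rejective sample for the reversed vector, with the ranks reversed.
\end{itemize}
Define
\[
Tf(l)=\E(f(U_i)\mid U_j=l),\qquad T^*g(k)=\E(g(U_j)\mid U_i=k).
\]
The first lemma is an instance of the known principle that monotone dependence yields monotone optimal functions; cf.\ Schriever (1983).

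\begin{lem}[Monotone optimal functions]\label{lem.perron}
There is a square matrix $K$ of order $N-n$, with strictly positive entries and Perron root $R^2$, such that $\Delta T^*T\phi=K\Delta\phi$ for all $\phi$. There are strictly increasing functions $f,g$ with
\begin{equation}\label{eigen}
\E f(U_i)=\E g(U_j)=0,\qquad Tf=Rg,\qquad T^*g=Rf.
\end{equation}
When $f(U_i)$ is normalized to have variance one, $R$, $f$ and $g$ depend smoothly on $\bp$.
\end{lem}

\begin{proof}
For $1\le t<l\le N$ put
\begin{equation}\label{Tt}
T_t\phi(l)=\frac{1}{e_t(l-1)}\sum_{k=t}^{l-1}p_k\,e_{t-1}(k-1)\,\phi(k).
\end{equation}
By (M), $T_t\phi(U_{t+1})=\E(\phi(U_t)\mid U_{t+1})$ for $t<n$, and $T=T_{j-1}\cdots T_i$. Since $p_ke_{t-1}(k-1)=e_t(k)-e_t(k-1)$, summation by parts gives
\begin{equation}\label{increments}
\Delta T_t\phi(l)=\frac{p_l\,e_{t-1}(l-1)}{e_t(l)\,e_t(l-1)}\sum_{k=t}^{l-1}e_t(k)\,\Delta\phi(k),\qquad t<l<N.
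\end{equation}
Thus each $T_t$, and hence $T$, acts on increments by a lower triangular matrix whose entries on and below the diagonal are positive. By (R), $T^*$ acts by an upper triangular matrix with the corresponding property. The product $K$ of the two matrices is strictly positive.

On functions of mean zero, $T^*T$ is a nonnegative self-adjoint operator with largest eigenvalue $R^2$; see R\'enyi (1959). The map $\Delta$ identifies this space with $\mathbb{R}^{N-n}$, so $R^2$ is the Perron root of $K$. Choose $f$ of mean zero with $\Delta f$ a positive eigenvector, and put $g=Tf/R$. Smoothness follows because the Perron root is simple.
\end{proof}

Next we need to pass from a rejective sample to a smaller one. The rule below is the coupling of Broman {\it et al.}\ (2012), read as a deletion instead of an insertion. What matters here is the form of the ratio (\ref{ratio}). Write $p(D)=\sum_{k\in D}p_k$.

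\begin{lem}[Deletion rule]\label{lem.delete}
Let $S$ be a rejective sample of size $t\ge2$ from $D$. There are positive probabilities $\delta(k\mid S)$, $k\in S$, such that deleting one element according to them leaves a rejective sample of size $t-1$ from $D$. For distinct $k,l\in S$,
\begin{equation}\label{ratio}
\frac{\delta(l\mid S)}{\delta(k\mid S)}=\frac{\tau+p_k}{\tau+p_l},
\end{equation}
where $\tau=\tau(k,l,S,D)\ge0$ vanishes if and only if $S=D$, and
\begin{equation}\label{tau}
p(D)/t-p_{\max}\le\tau\le p(D)/t-p_{\min}.
\end{equation}
\end{lem}

\begin{proof}
Draw an independent rejective sample $L$ of size $t-1$ from $D$. Choose $k$ uniformly from $S\setminus L$ and move it from $S$ to $L$. Let $\delta(k\mid S)$ be the conditional probability, given $S$, that $k$ is moved.

A given outcome $(S',L')$ arises from exactly $|L'\setminus S'|$ pairs $(S,L)$. Each of them satisfies $p^Sp^L=p^{S'}p^{L'}$ and $|S\setminus L|=|L'\setminus S'|$. The outcome therefore has probability $p^{S'}p^{L'}/(e_{t-1}(D)e_t(D))$, and $S'$ is a rejective sample.

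For any set $L$ put $\omega(L)=1/(1+|L\setminus S|)$; this is $1/|S\setminus L|$ when $|L|=t-1$. Let $D'=D\setminus\{k,l\}$ and
\[
A=\sum_{L\subseteq D',\,|L|=t-1}\omega(L)p^L,\qquad
B=\sum_{M\subseteq D',\,|M|=t-2}\omega(M)p^M>0.
\]
Then $e_{t-1}(D)\delta(k\mid S)=A+p_lB$ and $e_{t-1}(D)\delta(l\mid S)=A+p_kB$. This is (\ref{ratio}) with $\tau=A/B$.

Every $L$ in the sum $A$ has $\nu:=|L\setminus S|\ge1$, because $D'$ contains only $t-2$ elements of $S$. Hence
\[
\sum_{u\in L}\omega(L\setminus\{u\})=\frac{\nu}{\nu}+\frac{t-1-\nu}{\nu+1}=t\,\omega(L).
\]
Multiplying by $p^L$ and summing, we get $tA=\sum_M\omega(M)p^M\,p(D'\setminus M)$. So $t\tau$ is a weighted average of the numbers $p(D)-p(M\cup\{k,l\})$, where $|M\cup\{k,l\}|=t$. The remaining assertions follow.
\end{proof}

Now let $V_1<\cdots<V_{n+1}$ be a rejective sample of size $n+1$ from $\{1,\ldots,N\}$. Both $V_t$ and $V_{t+1}$ lie in the range of $U_t$. With $f,g$ as in (\ref{eigen}), we may therefore define the strictly positive variables
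\[
\xi=f(V_{i+1})-f(V_i),\qquad \eta=g(V_{j+1})-g(V_j).
\]
We apply the deletion rule in three ways, each giving a function of $(V_1,\ldots,V_{n+1})$.
\begin{itemize}
\item For $S=\{V_1,\ldots,V_j\}$ and $D=\{1,\ldots,V_{j+1}-1\}$, let $\alpha$ be the probability of deleting one of the first $i$ elements.
\item For $S=\{V_{i+1},\ldots,V_{n+1}\}$ and $D=\{V_i+1,\ldots,N\}$, let $\beta$ be the probability of deleting one of the last $m$ elements.
\item For $S=\{V_1,\ldots,V_{n+1}\}$ and $D=\{1,\ldots,N\}$, let $\gamma_t$ be the probability of deleting one of the first $t$ elements.
\end{itemize}

\begin{lem}[Enlarged-sample representation]\label{lem.repr}
We have
\begin{align}
R^2&=\frac{\E[\alpha\xi]}{\E\xi}\cdot\frac{\E[\beta\eta]}{\E\eta},\label{repr1}\\
R^2&=\frac{\E[\gamma_i\xi]}{\E[(1-\gamma_i)\xi]}\cdot\frac{\E[(1-\gamma_j)\eta]}{\E[\gamma_j\eta]}.\label{repr2}
\end{align}
\end{lem}

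\begin{proof}
By (M), $Tf(l)$ is the expected value of $f$ at the $i$th smallest element of a rejective sample of size $j-1$ from $\{1,\ldots,l-1\}$. Given $V_j=l$, the labels $V_1,\ldots,V_{j-1}$ form such a sample. Given $V_{j+1}=l$, the labels $V_1,\ldots,V_j$ form such a sample after one deletion. Its $i$th smallest element is then $V_{i+1}$ with probability $\alpha$, and $V_i$ otherwise. Since $Tf=Rg$,
\begin{equation}\label{left}
R\,\E g(V_j)=\E f(V_i),\qquad R\,\E g(V_{j+1})=\E f(V_i)+\E[\alpha\xi].
\end{equation}
In the same way, conditioning on $V_{i+1}$ and on $V_i$ and using $T^*g=Rf$,
\begin{equation}\label{right}
R\,\E f(V_{i+1})=\E g(V_{j+1}),\qquad R\,\E f(V_i)=\E g(V_{j+1})-\E[\beta\eta].
\end{equation}
Subtraction gives $R\,\E\eta=\E[\alpha\xi]$ and $R\,\E\xi=\E[\beta\eta]$, and (\ref{repr1}) follows.

One deletion from the whole enlarged sample produces a copy of $(U_1,\ldots,U_n)$. Hence $0=\E f(U_i)=\E f(V_i)+\E[\gamma_i\xi]$, that is,
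\[
\E f(V_i)=-\E[\gamma_i\xi],\qquad \E f(V_{i+1})=\E[(1-\gamma_i)\xi].
\]
The same relations hold with $g,j,\eta$ in place of $f,i,\xi$. Substituting them in the first equations of (\ref{left}) and (\ref{right}), and multiplying, we obtain (\ref{repr2}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th.main}]
(i) Let $k<l$. The ratio (\ref{ratio}) lies between $1$ and $p_k/p_l$, and both of these numbers belong to $[a,1/b]$. Therefore
\begin{equation}\label{pair}
a\,\delta(k\mid S)\le\delta(l\mid S)\le\delta(k\mid S)/b.
\end{equation}
The set $S$ defining $\alpha$ consists of a block of $i$ elements followed by a block of $d$ elements. For $\beta$ the blocks have sizes $d$ and $m$. Summing (\ref{pair}) over $k$ in the first block and $l$ in the second, we find
\begin{equation}\label{ab}
\frac{i}{i+d/b}\le\alpha\le\frac{i}{i+ad},\qquad
\frac{m}{m+d/a}\le\beta\le\frac{m}{m+bd}.
\end{equation}
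Since $\xi,\eta>0$, the representation (\ref{repr1}) gives (\ref{main}).

Suppose that $N\ge n+2$. With positive probability the label $1$ is not sampled, and then $\tau>0$ in the rule defining $\alpha$. The label $N$ plays the same role for $\beta$. When $\tau>0$, the first inequality in (\ref{pair}) is strict if $a<1$, and the second is strict if $b<1$. Thus, if $a<1$, each of the two bounds in (\ref{ab}) that contain $a$ is strict with positive probability; similarly for $b$. Both inequalities in (\ref{main}) are therefore strict unless $\bp$ is uniform.

Suppose that $N=n+1$. Then $V_t=t$ and $\tau=0$. The upper bound is attained exactly when $p_k/p_l=a$ for all $k\le i<l\le j$, and $p_l/p_k=b$ for all $i<k\le j<l$. The lower bound is attained exactly when these ratios are $1/b$ and $1/a$, respectively. These are the stated vectors. For any $a,b\in(0,1]$, inspection shows that their two extreme ratios are indeed $a$ and $b$.

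(ii) In the rule defining $\gamma_t$, (\ref{tau}) gives $\tau+p_{\max}\ge1/(n+1)$. So every ratio (\ref{ratio}) is at least
\[
1-\frac{p_{\max}-p_{\min}}{\tau+p_{\max}}\ge\theta.
\]
It follows that $\gamma_t/(1-\gamma_t)$ lies between $\theta t/(n+1-t)$ and $\theta^{-1}t/(n+1-t)$. Now (\ref{repr2}) gives $\theta^2R_0^2\le R^2\le\theta^{-2}R_0^2$.
\end{proof}

\section{Proof of Theorem \ref{th.convex}}

Part (i) will be proved by applying the matrix $K$ to an explicit test function. We use a standard consequence of Lemma \ref{lem.perron}, obtained by multiplying by a positive left eigenvector:
\begin{equation}\label{cw}
\Delta\phi>0,\quad K\Delta\phi\le\Lambda\,\Delta\phi\quad\Longrightarrow\quad R^2\le\Lambda,
\end{equation}
where $R^2=\Lambda$ holds if and only if $K\Delta\phi=\Lambda\,\Delta\phi$. Put
\[
q_k=\frac{p_{k+1}}{p_k},\qquad [t]_q=1+q+\cdots+q^{t-1},\qquad
F(k)=\sum_{u\le k}p_u,\qquad G(k)=\sum_{u<k}p_u,
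\]
and $r_t(k)=e_t(k-1)/e_{t-1}(k-1)$ for $t\le k\le N$. Log-convexity means that $q_k$ is nondecreasing. We call $\bp$ geometric if $q_k$ is constant.

\begin{lem}[Comparison with geometric probabilities]\label{lem.newton}
For every $\bp$,
\begin{equation}\label{exact}
T_tr_t=r_{t+1},\qquad T_t(F+r_t)=G.
\end{equation}
If $\bp$ is log-convex, then
\begin{equation}\label{newton}
\Delta r_t(k)\ge p_k/[t]_{q_k},\qquad 1\le t\le k<N,
\end{equation}
with equality throughout if $\bp$ is geometric.
\end{lem}

\begin{proof}
In both cases of (\ref{exact}) the sum (\ref{Tt}) telescopes, because
\begin{align*}
p_ke_{t-1}(k-1)\,r_t(k)&=e_{t+1}(k)-e_{t+1}(k-1),\\
p_ke_{t-1}(k-1)\,(F+r_t)(k)&=e_t(k)F(k)-e_t(k-1)F(k-1).
\end{align*}
For $t=1$ we have $r_1=G$, and (\ref{newton}) is an equality. Assume (\ref{newton}) for $t$, and let $t<l<N$. For $t\le k<l$,
\[
\Delta(F+r_t)(k)=q_kp_k+\Delta r_t(k)\le[t+1]_{q_k}\Delta r_t(k)\le[t+1]_{q_l}\Delta r_t(k).
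\]
The coefficients in (\ref{increments}) are positive and involve only these values of $k$. Hence, by (\ref{exact}),
\[
p_l=\Delta T_t(F+r_t)(l)\le[t+1]_{q_l}\,\Delta T_tr_t(l)=[t+1]_{q_l}\,\Delta r_{t+1}(l).
\]
This completes the induction. In the geometric case every step is an equality.
\end{proof}

\begin{lem}[Adjacent ranks]\label{lem.adjacent}
Let $\bp$ be log-convex, $1\le t<n$ and $s=n-t$. Then
\begin{equation}\label{adj}
R(U_t,U_{t+1})^2\le\frac{ts}{(t+1)(s+1)},
\end{equation}
with equality only if $\bp$ is uniform. Moreover, if $p_k\propto e^{2zk}$ with $z\ne0$, then for all $i<j$,
\begin{equation}\label{geo}
R(\bp)^2=\frac{\sinh(iz)}{\sinh((i+d)z)}\cdot\frac{\sinh(mz)}{\sinh((m+d)z)}.
\end{equation}
If $\bp$ is uniform, the functions $f,g$ in (\ref{eigen}) are linear.
\end{lem}

\begin{proof}
Put $\phi=F+r_t$. Lemma \ref{lem.newton} gives
\begin{align}
\Delta\phi(k)&\ge p_k\frac{[t+1]_{q_k}}{[t]_{q_k}},&& t\le k<N,\label{one}\\
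\Delta T_tF(l)=p_l-\Delta r_{t+1}(l)&\le p_{l+1}\frac{[t]_{q_l}}{[t+1]_{q_l}},&& t<l<N.\label{two}
\end{align}
Let $T_t^*\psi(k)=\E(\psi(U_{t+1})\mid U_t=k)$. The reversed vector is log-convex, and its distribution function at $N+1-l$ equals $1-G(l)$. Apply (\ref{two}) to the reversed vector, with $s$ in place of $t$ and $l=N-k$. By (R), the result is
\begin{equation}\label{three}
\Delta T_t^*G(k)\le p_k\frac{[s]_{1/q_k}}{[s+1]_{1/q_k}}=p_k\frac{q_k[s]_{q_k}}{[s+1]_{q_k}},\qquad t\le k<N-s.
\end{equation}
Since $T_t\phi=G$, (\ref{one}) and (\ref{three}) show that $\Delta T_t^*T_t\phi(k)\le\Lambda_t(q_k)\,\Delta\phi(k)$, where
\[
\Lambda_t(q):=\frac{q[t]_q[s]_q}{[t+1]_q[s+1]_q}.
\]
The right-hand side of (\ref{adj}) is $\Lambda_t(1)$. For $z\ne0$,
\[
\Lambda_t(e^{2z})=\frac{\sinh(tz)\sinh(sz)}{\sinh((t+1)z)\sinh((s+1)z)}<\Lambda_t(1),
\]
because $\sinh(y)/y$ increases strictly with $|y|$. Thus (\ref{adj}) follows from (\ref{cw}).

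Suppose that equality holds in (\ref{adj}). Then, for $t\le k<N-s$, we have $q_k=1$ and equality in (\ref{one}) and (\ref{three}). Equality in (\ref{one}) at $k=t$ says that
\[
\frac{p_t}{t}=\Delta r_t(t)=\frac{1}{p_1^{-1}+\cdots+p_t^{-1}}.
\]
As $q_t=1$, log-convexity gives $p_u\ge p_t$ for $u\le t$. Hence $p_1=\cdots=p_t$. The same argument for the reversed vector, using equality in (\ref{three}) at $k=N-s-1$, shows that the last $s+1$ probabilities are equal. So $\bp$ is uniform.

Finally, let $q_k\equiv q$. Then (\ref{two}) and (\ref{three}) are equalities, and $\Delta F=q\,\Delta G$. Each $T_t$ and each $T_t^*$ therefore maps $F$ to an increasing affine function of $F$. For the ranks $i,j$, it follows that $\Delta F$ is a positive eigenvector of $K$ with eigenvalue $\prod_{t=i}^{j-1}\Lambda_t(q)$. This product telescopes to (\ref{geo}). It also follows that $f$ and $g$ are affine in $F$, which is linear when $q=1$.
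\end{proof}

\begin{lem}[Quadratic perturbation]\label{lem.derivative}
Let $v(k)=k(k+1)$ and $p_k\propto e^{\varepsilon v(k)}$. At $\varepsilon=0$,
\begin{equation}\label{der}
\frac{\partial}{\partial\varepsilon}\log R(\bp)^2
=\frac{\partial}{\partial\varepsilon}\log\rho(U_i,U_j)^2
=-\frac{d(n+1)(N+2)}{3(n+3)}.
\end{equation}
\end{lem}

\begin{proof}
At $\varepsilon=0$ the optimal functions are linear, so the smooth nonnegative function $R(\bp)-\rho(U_i,U_j)$ vanishes there. This gives the first equality.

For the second we differentiate (\ref{repr2}). Consider the rule defining $\gamma_t$. At $\varepsilon=0$, (\ref{tau}) gives $\tau+p_k=1/(n+1)$. The logarithmic derivative of the ratio (\ref{ratio}) is therefore $(n+1)(v(k)-v(l))/N$. Consequently, at $\varepsilon=0$,
\begin{equation}\label{logit}
\frac{\partial}{\partial\varepsilon}\log\frac{\gamma_t}{1-\gamma_t}
=\frac{n+1}{N}\Bigg\{\frac{1}{n+1-t}\sum_{u>t}v(V_u)-\frac1t\sum_{u\le t}v(V_u)\Bigg\}.
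\end{equation}
At $\varepsilon=0$ the variable $\gamma_t$ is constant. Hence the changes in $\xi$, in $\eta$ and in the law of the sample make no first-order contribution to (\ref{repr2}). The required derivative is $J_i-J_j$, where $J_t$ is the mean of (\ref{logit}) when the $(n+1)$-subsets have probabilities proportional to $V_{t+1}-V_t$.

Let $Y_1<\cdots<Y_{n+2}$ be a simple random sample from $\{1,\ldots,N+1\}$. Put $V_u=Y_u$ for $u\le t$ and $V_u=Y_{u+1}-1$ for $u>t$. This produces the weighted law, since there are $V_{t+1}-V_t$ choices for $Y_{t+1}$. The ascending moments are (see Papadatos and Xifara, 2013, eq.\ (15))
\[
\E Y_u=u\mu,\qquad \E v(Y_u)=u(u+1)\,\mu\,\frac{N+3}{n+4},\qquad\text{where }\mu=\frac{N+2}{n+3}.
\]
The average of $u$ over $t+2\le u\le n+2$ is $(n+t+4)/2$. The average of $u(u+1)$ over this range exceeds its average over $1\le u\le t$ by $(n+4)(n+t+4)/3$. Using $v(y-1)=v(y)-2y$, we obtain
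\[
J_t=\frac{n+1}{N}\,(n+t+4)\,\mu\Big(\frac{N+3}{3}-1\Big)=\frac{(n+1)(n+t+4)\mu}{3}.
\]
Thus $J_i-J_j=-d(n+1)\mu/3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th.convex}]
(i) The maximal correlation is the norm of $T=T_{j-1}\cdots T_i$ on functions of mean zero. By Lemma \ref{lem.adjacent},
\[
R(\bp)^2\le\prod_{t=i}^{j-1}R(U_t,U_{t+1})^2\le\prod_{t=i}^{j-1}\frac{t(n-t)}{(t+1)(n-t+1)}=R_0^2,
\]
and the second inequality is strict unless $\bp$ is uniform. For uniform $\bp$, equality follows from (\ref{main}).

(ii) This is immediate from (\ref{der}), since $\rho(U_i,U_j)=R_0$ at $\varepsilon=0$.

(iii) If $\psi=\log w$ is convex, apply (i). Otherwise $\psi''(y)<0$ at some $y\in I$. Fix $N$, and take $p_k\propto w(y+kh)$ with $h\downarrow0$. Up to a term not depending on $k$,
\[
\log p_k=2zk+\varepsilon k(k+1)+o(h^2),\qquad
\varepsilon=\tfrac12h^2\psi''(y),\quad 2z=h\psi'(y)-\varepsilon.
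\]
By (\ref{geo}), the geometric vector with parameter $z$ has $\log(R^2/R_0^2)=-d(n+1)z^2/3+O(z^4)$. The remaining perturbation is $O(h^2)$, and $R$ is smooth. Its effect can thus be computed from the derivative at the uniform vector, with error $o(h^2)$. By (\ref{der}),
\[
\log\frac{R(\bp)^2}{R_0^2}=-\frac{d(n+1)h^2}{12}\Big\{\psi'(y)^2+\frac{2(N+2)}{n+3}\,\psi''(y)\Big\}+o(h^2).
\]
Choose $N$ so large that the expression in braces is negative. Then $R(\bp)>R_0$ for small $h$.
\end{proof}

\section{Proof of Theorem \ref{th.records}}

Put $W_0=0$. The records form a Markov chain with transition operator $Q\phi(k)=\E(\phi(Z)\mid Z>k)$. Let $\E g(W_j)^2<\infty$, and define
\[
g_t=Q^{j-t}g\quad(0\le t\le j),\qquad
\sigma_t^2=\E\big[(g_t(W_t)-g_{t-1}(W_{t-1}))^2\big]\quad(1\le t\le j).
\]
The series used below converge absolutely, because $Q^j|g|(0)<\infty$ and every positive integer is an atom of $Z$. Since $g_t(W_t)$ is a martingale,
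\begin{equation}\label{doob}
\frac{\Var\E(g(W_j)\mid W_i)}{\Var g(W_j)}=\frac{\sigma_1^2+\cdots+\sigma_i^2}{\sigma_1^2+\cdots+\sigma_j^2}.
\end{equation}
The supremum of this ratio over $g$ with $\Var g(W_j)>0$ is $R(W_i,W_j)^2$. The next lemma rests on a discrete form of the failure-rate variance identity of Efron and Johnstone (1990).

\begin{lem}[Martingale representation]\label{lem.rec}
Put $H_t=g_{t-1}(W_t)-g_t(W_t)$. For $1\le s\le t\le j$,
\[
\sigma_t^2=\E\big[(1-\lambda_{W_t})H_t^2\big],\qquad \E(H_t\mid W_s)=H_s.
\]
\end{lem}

\begin{proof}
Condition on $Z>k$, and reveal in turn, for $l=k+1,k+2,\ldots$, whether $Z=l$. On the event $Z\ge l$, the conditional mean of $\phi(Z)$ moves at step $l$ to $\phi(l)$ with probability $\lambda_l$, and to $Q\phi(l)$ otherwise. This step has conditional variance $\lambda_l(1-\lambda_l)(Q\phi(l)-\phi(l))^2$. Adding the variances of the orthogonal steps gives, for square integrable $\phi$,
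\begin{equation}\label{ej}
\Var(\phi(Z)\mid Z>k)=\E\big[(1-\lambda_Z)(Q\phi(Z)-\phi(Z))^2\mid Z>k\big].
\end{equation}
Take $\phi=g_t$ and $k=W_{t-1}$ to get the first assertion. The second follows from $Q(g_t-g_{t+1})=g_{t-1}-g_t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th.records}]
For $s<t$ we have $W_s<W_t$. By Lemma \ref{lem.rec} and Jensen's inequality,
\[
\sigma_t^2\ge c\,\E\big[(1-\lambda_{W_s})H_t^2\big]\ge c\,\E\big[(1-\lambda_{W_s})H_s^2\big]=c\,\sigma_s^2.
\]
Summing over $s\le i<t\le j$ gives $i\sum_{t>i}\sigma_t^2\ge c(j-i)\sum_{s\le i}\sigma_s^2$. With (\ref{doob}), this proves (\ref{rec}).

For sharpness, let $1-\lambda_k=\varepsilon$ for $k\le i$ and $1-\lambda_k=c\varepsilon$ for $k>i$. The events $\{W_t>t\}$ increase with $t$ and have probabilities $P_t=1-\lambda_1\cdots\lambda_t$. The squared correlation of their indicators, for $t=i$ and $t=j$, is
\[
\frac{P_i(1-P_j)}{P_j(1-P_i)}\longrightarrow\frac{i}{i+c(j-i)}\qquad(\varepsilon\to0).
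\]

Now let $\lambda_k$ be nonincreasing, so that $c=1$ and $\sigma_1^2\le\cdots\le\sigma_j^2$. Suppose that $R(W_i,W_j)^2=i/j$. Take a sequence of functions $g$, with $\Var g(W_j)=j$, along which (\ref{doob}) tends to $i/j$. Then every $\sigma_t^2$ tends to $1$. The variables $H_t$ are square integrable, since $1-\lambda_k\ge1-\lambda_1>0$. By Lemma \ref{lem.rec},
\begin{equation}\label{gap}
\sigma_2^2-\sigma_1^2=\E\big[(\lambda_{W_1}-\lambda_{W_2})H_2^2\big]+\E\big[(1-\lambda_{W_1})(H_2-H_1)^2\big].
\end{equation}
Both terms are nonnegative, so both tend to $0$. In particular $\E[(H_2-H_1)^2]\to0$. Inequality (\ref{rec}) for the ranks $1,2$ gives $\Var H_1\le\frac12\Var H_2$, whence
\[
\Var H_2\le2\,\E[(H_2-H_1)^2]\to0.
\]
Since $\E H_2^2\ge\sigma_2^2\to1$, the variable $H_2$ is, up to an error tending to $0$ in $L^2$, a constant bounded away from $0$. The first term of (\ref{gap}) can then tend to $0$ only if $\E(\lambda_{W_1}-\lambda_{W_2})=0$. Every pair $k<l$ is a possible value of $(W_1,W_2)$, so $\lambda_k$ is constant and $Z$ is geometric.

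Conversely, for geometric $Z$ the records are partial sums of i.i.d.\ variables, and $\rho(W_i,W_j)=\sqrt{i/j}$. (In this case the value of the maximal correlation also follows from Dembo {\it et al.}, 2001.)
\end{proof}

\section{Concluding Remarks}

\begin{rem}[Successive sampling]\label{rem.succ}
Suppose instead that units are drawn one at a time, with probabilities proportional to $p_k$ among the units that remain. The probability of a set $S$ is the sum, over its orderings $(k_1,\ldots,k_n)$, of
\[
\prod_{t=0}^{n-1}\frac{p_{k_{t+1}}}{1-p_{k_1}-\cdots-p_{k_t}}.
\]
Let $p_k\propto e^{\varepsilon v(k)}$, where a constant has been subtracted from $v$ so that $\sum_kv(k)=0$. At $\varepsilon=0$ the logarithmic derivative of the probability of $S$ is
\[
\Big(1+\sum_{t=1}^{n-1}\frac{t}{n(N-t)}\Big)\sum_{k\in S}v(k).
\]
For rejective sampling it is $\sum_{k\in S}v(k)$. The derivative of $\log\rho(U_i,U_j)^2$ is thus a positive multiple of (\ref{der}). Hence Theorem \ref{th.convex}(ii) also holds for successive sampling, and the conjecture fails for all $(i,j,n,N)$ under either reading.
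\end{rem}

\begin{rem}[The order of the correction for large populations]
Take $p_k\propto\exp\{\varepsilon(k-(N+1)/2)^2\}$ and let $\varepsilon\uparrow0$. Then $1-\theta\le(n+1)N|\varepsilon|/4+O(\varepsilon^2)$. By (\ref{geo}), the linear term in the exponent has no first-order effect, so (\ref{der}) gives
\[
\liminf_{\varepsilon\uparrow0}\frac{\log(R(\bp)/R_0)}{1-\theta}\ge\frac{2d}{3(n+3)}.
\]
For the sample extremes, $d=n-1$ and the right-hand side is at least $2/15$, whatever the value of $N$. Thus the factor $n+1$ in Theorem \ref{th.main}(ii) cannot be replaced by one of smaller order.
\end{rem}

\begin{rem}[Weak records]
If ties with the current maximum count as records, the transition operator is $\widetilde Q\phi(k)=\E(\phi(Z)\mid Z\ge k)$, and $\widetilde Q\phi(k)-\phi(k)=(1-\lambda_k)(Q\phi(k)-\phi(k))$. By (\ref{ej}), Lemma \ref{lem.rec} holds for $\widetilde Q$ with $(1-\lambda_{W_t})^{-1}$ in place of $1-\lambda_{W_t}$. The same argument then gives (\ref{rec}) with $c=\inf_{k\le l}(1-\lambda_k)/(1-\lambda_l)$. So weak records satisfy Nevzorov's bound when the failure rate is nondecreasing, for example for a shifted Poisson distribution.
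\end{rem}

Two questions remain open. First, our upper bounds for order statistics use the Markov property (M), and we do not know whether Theorem \ref{th.convex}(i) holds for successive sampling. Second, we have not found the best bound for a fixed $N\ge n+2$. Let $\pi_k$ be the probability that unit $k$ belongs to the rejective sample. Theorem \ref{th.records} suggests that the upper bound in (\ref{main}) may remain true with
\[
\min_{k\le l}\frac{1-\pi_l}{1-\pi_k}\qquad\text{and}\qquad\min_{k\le l}\frac{1-\pi_k}{1-\pi_l}
\]
in place of $a$ and $b$. These numbers equal $a$ and $b$ when $N=n+1$, and they tend to $1$ when all inclusion probabilities become small. Such an inequality would cover, in one formula, the two situations treated separately in Theorem \ref{th.main}.

\end{document}
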